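# A Short Proof of Polynomial Time Learnability of Strict Deterministic Linear Languages with Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Tajima and Kotani that strict deterministic linear languages can be learned exactly in polynomial time from membership queries, equivalence queries and a representative sample. Our learner writes down all rules over the contexts of the sample, and from then on it only deletes. Every counterexample exposes an incorrect rule, and one fixed set of correct rules is never deleted. No observation table or classification of nonterminals is needed, and every hypothesis is a strict deterministic linear grammar. The probabilistic learnability of the class follows.

**Keywords:** query learning, linear grammar, rule elimination, representative sample, PAC learning.

## 1 Introduction

Query learning of formal languages goes back to Angluin, who showed that regular languages are polynomial time learnable from membership queries together with either a representative sample [1] or equivalence queries [2]. In [2], she also gave a learner for context-free grammars which may ask membership queries about known nonterminals. It starts from all possible rules and uses counterexamples to discard incorrect ones. This kind of diagnosis is due to Shapiro [6].

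Ishizaka [3] and Shirakawa and Yokomori [7] dispensed with queries about nonterminals, for simple deterministic and context-deterministic grammars respectively. In the latter class, a nonterminal can be tested through any context in which it occurs. Both results use extended equivalence queries, so the hypotheses may leave the target class.

Tajima and Kotani [8] introduced strict deterministic linear grammars. Their main theorem [8, Theorem 5] states that these are polynomial time learnable from membership queries, equivalence queries and a representative sample, and their hypotheses stay inside the class. Their learner classifies fragments of the sample by a growing set of test words. After each counterexample, it rebuilds the rules over the classes and prunes them in six steps. The analysis rests on the claim that each counterexample splits a class or reduces the rule set. We know of no other proof of this theorem.

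In this paper, we prove the theorem from two short lemmas. The candidate nonterminals are fixed at the start and are never compared, merged or split, so termination follows by counting deletions. We also derive the probabilistic result [8, Theorem 6]. No earlier result is assumed in the proofs.

The ingredients are borrowed. Rule elimination comes from [2], contexts are used as nonterminals in the manner of [7, 8], and counterexamples are analysed in the manner of Rivest and Schapire [5]. Discarding nonterminals which lack rules has a counterpart in the pruning of [8]. Our contribution is the observation that these steps alone suffice, even when the hypotheses must be strict deterministic.

## 2 Preliminaries

Let $\Sigma$ be a finite nonempty alphabet, $\lambda$ the empty word, and $\Sigma^+=\Sigma^*-\{\lambda\}$. We consider grammars $G=(N,\Sigma,P,S)$ with two kinds of rules, where $A,B\in N$ and $a\in\Sigma$:

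- *terminal rules* $A\to a$, and
- *transition rules* $A\to aB$ and $A\to Ba$.

To treat both forms at once, we write a transition rule as $A\to yBz$, where $y,z\in\Sigma^*$ and $|yz|=1$. We put $L_G(A)=\{w\in\Sigma^*\mid A\overset{*}{\Rightarrow}w\}$ and $L(G)=L_G(S)$. These languages never contain $\lambda$.

## 3 The Target Class

A *full set* for a nonterminal $A$ is a set of rules of the form
$$\{A\to aB_a\mid a\in\Sigma\}\qquad\text{or}\qquad\{A\to B_a\,a\mid a\in\Sigma\}.$$
Thus it has one rule for each letter, and all its letters stand on the same side.

**Definition 1 ([8]).** A grammar is a *strict deterministic linear grammar* if the transition rules of each nonterminal form a subset of a full set. The class of languages of these grammars is denoted by **strict-det**.

Terminal rules are unrestricted, as they are in the example and the hypotheses of [8]. For a closely related automaton model and its description by contexts, see Nagy [4].

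We need only one property of such a grammar $G$. If $A\to yBz$ is a rule of $G$, then
$$yxz\in L_G(A)\iff x\in L_G(B)\qquad\text{for all }x\in\Sigma^+. \tag{1}$$
Indeed, $|yxz|\ge2$, so a derivation of $yxz$ from $A$ must begin with a transition rule. By Definition 1, $A\to yBz$ is the only one that fits this word.

## 4 Queries and Random Examples

Fix a strict deterministic linear grammar $G_t=(N_t,\Sigma,P_t,S_t)$ and let $L_t=L(G_t)$. The learner knows $\Sigma$ and has two queries.

**Membership query.** The learner presents a word and is told whether it belongs to $L_t$.

**Equivalence query.** The learner presents a strict deterministic linear grammar $G_h$. The answer is "yes" if $L(G_h)=L_t$. Otherwise it is an arbitrary *counterexample*, that is, a word in exactly one of the two languages.

An *exact* learner must output a grammar for $L_t$. As usual [2], its running time may depend polynomially on the length of the longest counterexample. The learner of [8], which stores all factors of each counterexample, has this dependence too.

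A *probabilistic* learner [10] has membership queries and *random examples*. These are words drawn independently from an unknown distribution $D$ on $\Sigma^*$ and labelled by membership in $L_t$. The *error* of $G_h$ is the probability under $D$ of the symmetric difference of $L(G_h)$ and $L_t$. Given $\varepsilon,\delta\in(0,1]$, the learner must output a grammar of error at most $\varepsilon$ with probability at least $1-\delta$.

## 5 Contexts of a Representative Sample

**Definition 2 ([8]).** A finite set $R\subseteq L_t$ is a *representative sample* for $G_t$ if each rule of $P_t$ is used in a derivation of some word of $R$ from $S_t$.

For any finite set $R$ of words, let $S_h=(\lambda,\lambda)$ and
$$C=\{S_h,\bot\}\cup\{(u,v)\mid uxv\in R\text{ for some }x\in\Sigma^+\},$$
where $\bot$ is a new symbol. If the words of $R$ have length at most $l$, then $|C|\le 2+|R|\,l(l+1)/2$.

The elements of $C$ are our candidate nonterminals. Each $p\in C$ has an intended language $L[p]$, given by
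$$L[(u,v)]=\{x\in\Sigma^+\mid uxv\in L_t\},\qquad L[\bot]=\emptyset .$$
So $L[S_h]=L_t$, and at most one membership query decides whether $x\in L[p]$.

**Definition 3.** For $p,q\in C$, a transition rule $p\to yqz$ is *correct* if
$$yxz\in L[p]\iff x\in L[q]\qquad\text{for all }x\in\Sigma^+ .$$

**Lemma 1.** *If $R$ is a representative sample for $G_t$, then there is a set $K\subseteq C$ containing $S_h$ such that every $p\in K$ has a full set $F_p$ of correct rules whose nonterminals all lie in $K$.*

*Proof.* Let $K$ consist of $\bot$ and all $p\in C$ such that $L[p]=L_{G_t}(A)$ for some $A\in N_t$. Then $S_h\in K$. We take $F_\bot=\{\bot\to a\bot\mid a\in\Sigma\}$.

For any other $p\in K$, choose $A$ with $L[p]=L_{G_t}(A)$. By symmetry, suppose that $A$ has no rule of the form $A\to Ba$. For each $a\in\Sigma$, we put one rule into $F_p$.

- If $A$ has no rule $A\to aB$, then $L[p]$ contains no word $ax$ with $x\in\Sigma^+$. So $p\to a\bot$ is correct.
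- If $A\to aB$ is in $P_t$, then it is used in deriving a word of $R$. Hence $S_t\overset{*}{\Rightarrow}uBv$ for some $q=(u,v)\in C$. Applying (1) at each step of this derivation gives $L[q]=L_{G_t}(B)$. So $q\in K$, and $p\to aq$ is correct by (1). □

## 6 The Learning Algorithm

The learner keeps a set $N_h\subseteq C$ and a set $Q_h$ of transition rules over $N_h$. At the start, both are as large as possible.

**[Forming a hypothesis.]** Suppose that $S_h\in N_h$ and that $Q_h$ includes a full set for every $p\in N_h$. For each $p\in N_h$, put any one such full set into $P_h$, together with the terminal rules $p\to a$ for all $a\in\Sigma\cap L[p]$. We call $G_h=(N_h,\Sigma,P_h,S_h)$ a *hypothesis*. It is strict deterministic by Definition 1.

**[Deleting.]** A nonterminal is deleted when it has no full set left. A counterexample is used to delete one incorrect rule, which Lemma 2 below provides. Fig. 1 shows the algorithm.

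```
INPUT: a finite set R of words of L_t;
N_h := C;
Q_h := { p → aq, p → qa | p, q ∈ C, a ∈ Σ };
while S_h ∈ N_h do
    if some p ∈ N_h has no full set in Q_h then
(a)     delete p from N_h, and all rules containing p from Q_h;
    else
        form a hypothesis G_h and ask an equivalence query;
        if the answer is "yes" then output G_h and halt;
(b)     find an incorrect rule by Lemma 2 and delete it from Q_h;
    endif
end;
output a grammar with no rules.
```

**Fig. 1.** The learner. The last line is never reached if $R$ is representative.

**Lemma 2.** *Given a counterexample $w$ to a hypothesis $G_h$, an incorrect transition rule of $G_h$ can be found in polynomial time with at most $|w|$ membership queries.*

*Proof.* Let $n=|w|$. Neither language contains $\lambda$, so $n\ge1$. Put $p_1=S_h$ and $x_1=w$. For $i=1,\dots,n-1$, the full set of $p_i$ contains exactly one rule $p_i\to yqz$ such that $x_i$ has the form $yxz$. Put $p_{i+1}=q$ and $x_{i+1}=x$. Then $x_n$ is a single letter.

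By (1) for $G_h$ and the choice of terminal rules,
$$w\in L(G_h)\iff x_n\in L_{G_h}(p_n)\iff x_n\in L[p_n].$$
On the other hand, $w\in L_t\iff x_1\in L[p_1]$. Since $w$ is a counterexample, the statement "$x_i\in L[p_i]$" has different truth values at $i=1$ and $i=n$. Evaluate it for every $i$ by membership queries, and take an $i$ such that the values at $i$ and $i+1$ differ. The rule used at step $i$ is incorrect. □

We can now prove the main theorem.

**Theorem 1.** *The class* **strict-det** *can be learned exactly in polynomial time from membership queries, equivalence queries and a representative sample $R$. All hypotheses are strict deterministic linear grammars, and at most $E=2|\Sigma||C|^2+1$ equivalence queries are asked. The running time is polynomial in $|\Sigma|$, $|R|$, and the maximum length of a word of $R$ or a counterexample.*

*Proof.* Initially there are $|C|$ nonterminals and $2|\Sigma||C|^2$ rules, and nothing is ever added. So step (a) occurs at most $|C|$ times and step (b) at most $2|\Sigma||C|^2$ times. Each pass through the loop takes polynomial time. This gives both bounds, whether or not $R$ is representative.

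Now take $K$ and the sets $F_p$ from Lemma 1. We claim that throughout the run
$$K\subseteq N_h\qquad\text{and}\qquad F_p\subseteq Q_h\ \text{ for all }p\in K .$$
This holds at the start. Step (b) preserves it, because the rules of each $F_p$ are correct. Step (a) also preserves it: every member of $K$ has a full set in $Q_h$, so the deleted nonterminal lies outside $K$ and occurs in no $F_p$.

In particular, $S_h$ is never deleted. Hence the algorithm halts on the answer "yes", and its output generates $L_t$. □

For probabilistic learning, let the *weight* of a rule of $G_t$ be the probability under $D$ of the words of $L_t$ whose derivation uses that rule. As in [8] and the earlier work [9], the number of examples is set from the size of the target grammar and the least weight of a rule. Equivalence queries are simulated by Angluin's method [2].

**Theorem 2.** *Suppose that the learner is given a positive integer $r\ge|P_t|$ and a number $d\in(0,1]$ such that every rule has weight at least $d$. Then* **strict-det** *is probabilistically learnable with membership queries. The output is a strict deterministic linear grammar, and the time is polynomial in $|\Sigma|$, $1/d$, $1/\varepsilon$, $\ln(2r/\delta)$ and the length of the longest example drawn.*

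*Proof.* Draw $m=\lceil d^{-1}\ln(2r/\delta)\rceil$ examples, and let $R$ be the set of positive ones. The probability that $R$ is not representative is at most $r(1-d)^m\le\delta/2$.

Run the algorithm on $R$, and answer each equivalence query with $s=\lceil\varepsilon^{-1}\ln(2E/\delta)\rceil$ fresh examples. Return a misclassified example if there is one, and answer "yes" otherwise. All counterexamples are genuine, so the counting and the invariant in the proof of Theorem 1 still apply. Thus there are at most $E$ tests, and the time is as stated. Moreover, if $R$ is representative, then the output has passed its test.

A hypothesis of error greater than $\varepsilon$ passes its test with probability at most $(1-\varepsilon)^s\le\delta/(2E)$. So, for every $R$, the probability that some such hypothesis passes is at most $\delta/2$. The total failure probability is at most $\delta$. □

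## 7 Conclusions

We have reduced the learnability of **strict-det** to two facts. The contexts of a representative sample contain a set closed under correct rules (Lemma 1), and each counterexample identifies an incorrect rule (Lemma 2).

The proof asks slightly less of the sample than Definition 2 does. Lemma 1 only needs each nonterminal on a right-hand side of $P_t$ to occur in the derivation of some word of $R$. So it is enough to cover the nonterminals rather than the rules.

We have not settled whether the sample in Theorem 1, or the dependence on $d$ in Theorem 2, can be removed while the hypotheses remain strict deterministic.
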